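# Joint Hierarchies of Running Time and Kolmogorov Complexity for Analog, Evolving and Stochastic Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabessa and Strozecki showed that polynomial-time analog, evolving and stochastic recurrent neural networks form strict hierarchies according to the Kolmogorov complexity of their weights or probabilities. We strengthen their theorem to a hierarchy in two resources, Kolmogorov complexity and running time. First, their separations are witnessed in linear time. Next, every level defined by an unbounded complexity bound splits into a continuum of classes: time $n^b$ is strictly stronger than time $n^a$ for all reals $1\le a<b$. Finally, if $b>5a^2$, then time $n^b$ with a computable and arbitrarily compressible probability decides a language that time $n^a$ cannot decide with any real probability. The stochastic case rests on a new unconditional hierarchy for bounded-error probabilistic time. Fortnow and Santhanam use one advice bit per input length. We use $h(n)$ bits for all lengths up to $n$ together, where $h$ is any computable non-decreasing unbounded function. With this much advice, time $n^{1+\varepsilon}$ already decides languages beyond linear time with $o(\log n)$ advice bits per length.

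## 1. Introduction

What a neural network can compute depends on the information stored in its parameters and on the time it has to use that information. It is natural to ask whether either resource can replace the other.

The role of the parameters is well understood. Networks of Boolean cells are finite automata [16]. With saturated-linear cells and rational weights, they simulate Turing machines [25]. In polynomial time, real weights [24] and evolving weights [5] both give the class $\mathbf{P/poly}$. A rational network with a coin of real bias gives $\mathbf{BPP/log^*}$ [23].

Balcázar, Gavaldà and Siegelmann [2] graded analog networks by the Kolmogorov complexity of their weights. Cabessa and Strozecki [6] extended this grading to the other two models. Let $\mathbf X$ stand for $\mathbf{ANN}$, $\mathbf{ENN}$ or $\mathbf{SNN}$. Write $\mathbf X[\mathcal F,a]$ for the languages decided in time $O(n^a)$ by networks of type $\mathbf X$ whose parameter has complexity bounded by a function in $\mathcal F$, and let $a=\infty$ denote polynomial time. Their main result [6, Corollary 18] concerns classes $\mathcal F,\mathcal G$ of *reasonable advice bounds*. It states that
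$$\mathbf X[\mathcal F,\infty]\subsetneq\mathbf X[\mathcal G,\infty]$$
whenever some unbounded $g\in\mathcal G$ satisfies $f=o(g)$ for all $f\in\mathcal F$.

Each level of this hierarchy merges all polynomial running times, and ordinary diagonalization does not separate them. An analog network running for $n^a$ steps can read about $n^a$ digits of its weight, and these may store the results of a much longer computation. For stochastic networks, the diagonalizing device must have bounded error even when the device it simulates does not. At the lowest level, this is the open problem of a time hierarchy for $\mathbf{BPP}$.

In this paper, we prove a hierarchy theorem for both resources (Theorem 14). For each of the three models, and for all reasonable classes $\mathcal F,\mathcal G$ such that $\mathcal G$ contains an unbounded function, the following hold.

1. Under the hypothesis of [6], $\mathbf X[\mathcal G,1]\not\subseteq\mathbf X[\mathcal F,\infty]$. This implies their theorem.
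2. For every finite $a$, $\mathbf X[\mathcal G,\infty]\not\subseteq\mathbf X[\mathcal F,a]$, however much larger $\mathcal F$ is than $\mathcal G$. For stochastic networks, any exponent $b>5a^2$ suffices on the left, and all real probabilities may be allowed on the right.
3. For all $1\le a<b\le\infty$, $\mathbf X[\mathcal G,a]\subsetneq\mathbf X[\mathcal G,b]$.

The first statement follows by counting. Most of the work concerns the other two in the stochastic case. For these we prove that
$$\mathbf{BPTIME}[n^b]/h^*\ \not\subseteq\ \mathbf{BPTIME}[n^a]/c\log n\qquad\text{whenever } b>a(a+c),$$
for every computable non-decreasing unbounded $h$ (Corollary 13). The star means that the same $h(n)$ bits serve all input lengths up to $n$. For example, $h$ may be the inverse Ackermann function. The same statement for bounded $h$ would solve the open problem above.

Section 2 discusses earlier work and the origin of our techniques. Section 3 fixes notation. Sections 4 and 5 define the networks and relate them to Turing machines. Section 6 proves the hierarchies, and Section 7 describes what remains open.

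## 2. Related Works

The closest results on neural networks are the hierarchies of [2] and [6]. Both separate polynomial-time classes by the information in the parameters. Our time separation for analog and evolving networks adapts an idea of Santhanam and Williams [21]. They applied an assumed simulation twice to show that $\mathbf P$ has no $\mathbf P$-uniform circuits of fixed polynomial size.

Barak [3] proved a hierarchy for probabilistic time with $O(\log\log n)$ advice bits. Fortnow and Santhanam [9] reduced the advice to one bit per length; see also [12]. Van Melkebeek and Pervyshev [18] extended the one-bit hierarchy to general semantic models. The problem without advice is discussed in [13, 17].

We follow [3, 9] in padding a problem whose best algorithm can be found by search. In those proofs, the advice conveys an approximation of the unknown running time of that algorithm, either by its content or by the lengths it marks. The information needed for one hard length therefore grows with the length. Using few hard lengths can bring the total down to an iterated logarithm, but this does not reach an arbitrary $h$. In our proof, the machine measures how much of the problem it can solve, and a constant amount of information makes the measurement reproducible.

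Several ingredients have known sources. Shifted rounding of a random estimate appears in [20], and algorithms with a few canonical outputs are studied in [11]. Our sequence of polynomials is the arithmetization of polynomial space from [22, 26]. Hirahara [15] formalized the task of selecting an honest oracle, and we use his elimination tournament. Our selector uses binary search between competing provers, as in refereed games [8], and encoded restrictions to lines, as in [1]. Cook and Moshkovitz [7] constructed a PCP for linear space with a quasi-linear verifier and few queries, in order to tighten lower bounds for $\mathbf{MA}/1$. Our selector plays a similar role. It has a short direct construction because one of its oracles is known to be honest.

## 3. Preliminaries

Let $\Sigma=\{0,1\}$. For $\xi\in\Sigma^\omega$, write $\xi{\restriction}n=\xi_0\cdots\xi_{n-1}$. The characteristic sequence of $A\subseteq\mathbb N$ is $\chi_A$. Logarithms are in base 2. A finite or infinite word $u$ is encoded by the number
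$$\delta_4(u)=\sum_i\frac{2u_i+1}{4^{i+1}}.$$

Turing machines have several tapes, and probabilistic Turing machines (PTMs) toss fair coins. A language is in $\mathbf{BPTIME}[n^a]/\ell$ if a PTM decides it in time $O(n^a)$, with error at most $1/3$, given an advice word of length at most $\ell(n)$ that depends only on $n$. Nothing is required when the advice is wrong. The language is in $\mathbf{BPTIME}[n^a]/\ell^*$ if the advice is $\beta{\restriction}\ell(n)$ for a single $\beta\in\Sigma^\omega$, and every longer prefix of $\beta$ works as well.

We use the notion of Kolmogorov complexity from [2, 6]. Fix a deterministic universal machine $M_U$ with polynomial slowdown, which reads a self-delimiting program from the start of its first input. A sequence $\xi$ belongs to $\bar K^f_{\rm poly}$ if there are $\beta\in\Sigma^\omega$ and $k\in\mathbb N$ such that $M_U(\beta{\restriction}m,n)$ outputs $\xi{\restriction}n$ within $n^k$ steps, for all large $n$ and all $m\ge f(n)$. Put $\bar K^{\mathcal F}_{\rm poly}=\bigcup_{f\in\mathcal F}\bar K^f_{\rm poly}$.

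A class $\mathcal F$ of non-decreasing functions $\mathbb N\to\mathbb N$ is *reasonable* if every $f\in\mathcal F$ satisfies three conditions:

- $f(n)\le n$;
- $f\le g$ for some $g\in\mathcal F$ computable in time polynomial in $n$;
- for each polynomial $P$, $f\circ P\le g$ for some $g\in\mathcal F$.

As in the examples of [6], these inequalities are required for all large $n$. The first and third conditions imply $f(n)=n^{o(1)}$. We call $\mathcal F$ *unbounded* if it contains an unbounded function. An unbounded reasonable class contains a function to which the next lemma applies.

**Lemma 1.** *Let $g$ be non-decreasing, unbounded and computable in polynomial time, with $g(n)\le n$ for large $n$. Put $s_i=i+\min\{n:g(n)\ge2i\}$ and $S_g=\{s_i:i\ge1\}$.*

*(i) For all $n$, $|S_g\cap[0,n]|\le g(n)/2$. For large $n$, $|S_g\cap[0,2n]|\ge\lfloor g(n)/2\rfloor$.*

*(ii) For every $A\subseteq S_g$, we have $\chi_A\in\bar K^g_{\rm poly}$.*

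*Proof.* The sequence $(s_i)$ is strictly increasing. If $s_i\le n$, then $2i\le g(n)$. If $2i\le g(n)\le n$, then $s_i\le2n$. This proves (i).

For (ii), let $\beta$ consist of a fixed program followed by $\chi_A(s_1)\chi_A(s_2)\cdots$. Given $n$, the program lists $S_g\cap[0,n)$ in polynomial time and reads one bit for each element. It uses at most $O(1)+g(n)/2\le g(n)$ bits of $\beta$ when $n$ is large. ∎

We also need two standard facts about a prime field $\mathbb F$ and a degree bound $1\le k<|\mathbb F|/2-1$. The distance between two functions is the fraction of points at which they differ.

*Self-correction* [4]. Let $G$ have total degree at most $k$. Suppose that a randomized procedure returns $G(x)$ with error at most $1/(10(k+1))$ for uniformly random $x$. Then, for every $x$, interpolation from the points $x+y,\dots,x+(k+1)y$, with $y$ random, gives $G(x)$ with probability at least $0.9$.

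*Low-degree test* ([19]; see [10]). There is a test that checks one linear relation among $k+2$ values of a function on a random line. It always accepts a polynomial of total degree at most $k$. It rejects a function at distance at least $\delta$ from all such polynomials with probability at least $\min\{\delta/2,\Omega(k^{-2})\}$.

## 4. Recurrent Neural Networks

We work with the model of [6]. A *recurrent neural network* (RNN) has rational weight matrices, a rational initial state $\mathbf h^0$, and the dynamics
$$\mathbf h^{t+1}=\sigma\big(\mathbf W_{\rm in}(\mathbf x^t:1)+\mathbf W_{\rm res}\mathbf h^t\big),\qquad \mathbf y^{t+1}=\theta\big(\mathbf W_{\rm out}\mathbf h^{t+1}\big).$$
Here $\sigma(z)=\min\{1,\max\{0,z\}\}$, while $\theta(z)=0$ for $z\le0$ and $\theta(z)=1$ for $z\ge1$. As in [6], $\theta$ is undefined on $(0,1)$, and such arguments must not occur.

The input $\mathbf x^t$ and the output $\mathbf y^t$ each consist of a data bit and a validation bit. A word is presented one symbol per step, with the validation bit on. The network answers by turning on its output validation bit once. The output data bit at that moment is its decision.

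**Theorem 2** (Siegelmann and Sontag [25]). *A Turing machine running in time $t(n)\ge n$ can be simulated step by step by an RNN in time $O(t(n))$. Each tape is represented by two stacks, and a stack with content $u$ by a cell with value $\delta_4(u)$.*

## 5. Analog, Evolving and Stochastic Networks

Each of the three models adds a *parameter* $\xi\in\Sigma^\omega$ to an RNN.

- In an *analog* network (ANN), one cell has the real bias $\delta_4(\xi)$.
- In an *evolving* network (ENN), one cell has bias $\xi_t$ at time $t$.
- In a *stochastic* network (SNN), an extra input cell fires independently at each step with probability $p=\delta_4(\xi)$. The answer must come at a time that depends only on the input length, and must be correct with probability at least $2/3$.

For a real $a\ge1$, let $\mathbf X[\xi,a]$ be the class of languages decided in time $O(n^a)$ by networks of type $\mathbf X$ with parameter $\xi$. Set
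$$\mathbf X[\mathcal F,a]=\bigcup_{\xi\in\bar K^{\mathcal F}_{\rm poly}}\mathbf X[\xi,a],\qquad \mathbf X[\mathcal F,\infty]=\bigcup_{1\le a<\infty}\mathbf X[\mathcal F,a].$$
The last class is written $\mathbf X[K^{\mathcal F}_{\rm poly},{\rm poly}]$ in [6]. We write $\mathbf{SNN}[[0,1],a]$ when every probability $p\in[0,1]$ is allowed.

The known simulations of networks by machines increase the exponent of the running time. To preserve exponents, we let one network call another directly.

**Lemma 3.** *Let $\mathcal N$ be a network of type $\mathbf X$ with parameter $\xi$. Consider a Turing machine with the following additional instructions.*

*(a) In the analog and evolving cases, it may once obtain a prefix $\xi{\restriction}k$ at cost $k$. In the stochastic case, it may at any time toss a coin of bias $\delta_4(\xi)$ at unit cost.*

*(b) It may once run $\mathcal N$ for $k$ steps on a word that it has written, at cost $k$.*

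*If this machine decides $L$ in time $O(n^e)$ for a rational $e\ge1$, with error at most $1/3$ in the stochastic case, then $L\in\mathbf X[\xi,e]$.*

*Proof.* The ordinary steps are simulated by Theorem 2.

For (a), an analog network loads its bias as a stack and pops $k$ symbols. An evolving network pushes its bias onto a separate stack at every step from the start. When the prefix is requested, it waits $k$ steps, copies this stack and reverses the copy. The cost is linear in $k$ plus the elapsed time. A stochastic network reads its stochastic cell.

For (b), it suffices to be able to pause $\mathcal N$. Choose an integer $C$ bounding all arguments of $\sigma$ in $\mathcal N$. Represent a cell $h$, whose update is $h\leftarrow\sigma(z)$, as the sum of two cells with updates
$$h'\leftarrow\sigma(z-C(1-g)),\qquad h''\leftarrow\sigma(h'+h''-g),$$
where $g$ is a control bit. The sum takes the new value of $h$ if $g=1$, and keeps the old value if $g=0$. The machine supplies the input bits, and reads the output bits as $\sigma(\mathbf W_{\rm out}\mathbf h)$. A real bias is supplied by a cell of constant value $\delta_4(\xi)$. Evolving biases and coin tosses are supplied as in (a). Each step of $\mathcal N$ thus costs $O(1)$ steps.

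Finally, a clock that depends only on $n$ delays the answer until a fixed time of order $n^e$. ∎

### 5.1. Analog and evolving networks

In the converse direction, we use the following simulation.

**Proposition 4** ([6, Propositions 5 and 9]). *Let $a\ge1$ be an integer, and let $L$ belong to $\mathbf{ANN}[\xi,a]$ or $\mathbf{ENN}[\xi,a]$. For some integer $C$, a deterministic Turing machine decides $L$ in time $O(n^{3a})$ with advice $\xi{\restriction}Cn^a$.*

### 5.2. Stochastic networks

The next proposition is a quantitative form of the simulations in [6, 23].

**Proposition 5.**

*(i) Suppose that an SNN with probability $p\in[0,1]$ decides $L$ in time $O(n^a)$. For some constant $C$, a PTM decides $L$ in time $O(n^{2a})$ given any $O(\log n)$-bit dyadic number $p'\in[0,1]$ with $|p-p'|\le n^{-a/2}/C$. Hence*
$$\mathbf{SNN}[[0,1],a]\subseteq\mathbf{BPTIME}[n^{2a}]/c\log n\qquad\text{for every }c>a/2.$$

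*(ii) Let $\xi_0=0$. A machine with a coin of bias $p=\delta_4(\xi)$ can find $\xi_s$ in time $O(2^{5s})$, and can generate $t$ independent fair bits in time $O(t)$. Each task fails with probability at most $0.01$.*

*Proof.* (i) Let $t=O(n^a)$ be the running time, and let $q$ be a common denominator of the weights and the initial state. After $j$ steps, all activations are multiples of $q^{-j-1}$ in $[0,1]$. A step needs a constant number of additions, comparisons and multiplications by constants, on integers of $O(t)$ bits. The exact simulation therefore takes time $O(t^2)$.

If $p\in\{0,1\}$, no advice is needed. Otherwise, replace the coin by one of bias $p'$. The relative entropy of the new coin with respect to the old one is at most $(p-p')^2/(p(1-p))$. By Pinsker's inequality, the two distributions of $t$ tosses are at total variation distance at most
$$|p-p'|\sqrt{\frac{t}{2p(1-p)}}\le\frac1{12}$$
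when $C$ is large. The error is then at most $5/12$, and a constant number of repetitions brings it below $1/3$.

(ii) If two sequences first differ at position $i$, their values under $\delta_4$ differ by at least
$$2\cdot4^{-i-1}-\sum_{j>i}2\cdot4^{-j-1}=4^{-i}/3.$$
Thus the $2^{s+1}$ possible prefixes of length $s+1$ correspond to explicit intervals at mutual distance at least $4^{-s}/3$. By Chebyshev's inequality, the mean of $2^{11}16^s$ tosses is within $4^{-s}/8$ of $p$, except with probability at most $1/128$. The nearest interval then gives $\xi_s$. The time is $16^ss^{O(1)}=O(2^{5s})$.

For fair bits, use von Neumann's method: toss pairs and keep the first bit of each unequal pair. Since $p\in[1/3,1/2]$, the expected number of pairs needed is at most $9t/4$. By Markov's inequality, $225t$ pairs suffice with probability at least $0.99$. ∎

## 6. Hierarchies

We first separate the networks by Kolmogorov complexity, and then by running time. The main theorem combines these separations at the end of the section.

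### 6.1. Separation by Kolmogorov complexity in linear time

**Theorem 6.** *Let $\mathcal F,\mathcal G$ be reasonable classes, and let $g\in\mathcal G$ be unbounded with $f=o(g)$ for all $f\in\mathcal F$. Then $\mathbf X[\mathcal G,1]\not\subseteq\mathbf X[\mathcal F,\infty]$ for each of the three models.*

*Proof.* By increasing $g$ within $\mathcal G$, we may assume that Lemma 1 applies. For $A\subseteq S_g$, let $L_A$ consist of the words whose length is $s$ for some $s\in A$. In the stochastic case, use the lengths $2^{5s}$ instead. Lemmas 1 and 3 and Proposition 5(ii) give $L_A\in\mathbf X[\chi_A,1]\subseteq\mathbf X[\mathcal G,1]$.

Suppose that $L_A\in\mathbf X[\mathcal F,\infty]$, with a parameter $\xi\in\bar K^f_{\rm poly}$, where $f\in\mathcal F$. By Propositions 4 and 5(i), there is an integer $k$ such that $\xi{\restriction}n^k$ determines $A\cap[0,2n]$ for all large $n$. The rule by which it does so is specified by a machine and finitely many integers, including $k$. There are only countably many such rules.

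Since $\mathcal F$ is reasonable, $f(n^k)=o(g(n))$. So, for all large $n$, we have $\xi{\restriction}n^k=M_U(u,n^k)$ for some word $u$ of length $\lfloor g(n)/4\rfloor$.

Now choose $A\subseteq S_g$ by independent fair tosses, and fix a rule. The probability that some such $u$ yields $A\cap[0,2n]$ under this rule is at most
$$2^{g(n)/4-\lfloor g(n)/2\rfloor},$$
which tends to $0$. The rule therefore succeeds for all large $n$ with probability $0$. Taking the union over all rules, we get $L_A\notin\mathbf X[\mathcal F,\infty]$ almost surely. ∎

### 6.2. Separation by time for analog and evolving networks

**Theorem 7.** *For every $a\ge1$, some language in $\mathbf P$ lies outside $\mathbf{ANN}[\xi,a]\cup\mathbf{ENN}[\xi,a]$ for all $\xi\in\bar K^f_{\rm poly}$ and all $f(n)=n^{o(1)}$.*

*Proof.* We may take $a$ to be an integer. Suppose that the statement is false, and let $L\in\mathbf P$. By Proposition 4, $L$ is decided in time $O(n^{3a})$ from $\xi{\restriction}N$, where $N=Cn^a$, $\xi\in\bar K^f_{\rm poly}$ and $f(n)=n^{o(1)}$. Let $\beta$ and $k$ witness the compressibility of $\xi$.

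Let $B$ consist of the words $v=\langle u,N',i\rangle10^j$, with $N'$ and $i$ in binary, such that $N'\le|v|^{2a^2+1}$ and $M_U(u,N')$ outputs, within $(N')^k$ steps, a word whose $i$-th bit is $1$. Then $B\in\mathbf P$. Our assumption applies to $B$ as well. So $B$ is decided on length $m$ in time $O(m^{3a})$ with $O(m^a)$ advice bits.

Take $m=\lceil n^{1/(2a)}\rceil$ and $u=\beta{\restriction}f(N)$. For large $n$, we have $N\le m^{2a^2+1}$ and $|u|=n^{o(1)}$. Each bit of $\xi{\restriction}N$ is therefore given by one query to $B$ of length $m$. With $u$ and the advice for $B$, all these bits can be computed in time $O(Nm^{3a})=O(n^{a+3/2})$. Thus every $L\in\mathbf P$ is decided in time $O(n^{3a})$ with $O(\sqrt n)$ advice bits.

Consider now the set of words $w=\langle M,y\rangle10^j$ for which a universal simulation of $M$ on $w$, with advice $y$, does not accept within $|w|^{3a+1}$ steps. This language is in $\mathbf P$. If $M$ decided it in time $O(n^{3a})$ with advice $y_n$ of length $O(\sqrt n)$, then $M$ would be wrong on the word $\langle M,y_n\rangle10^j$ of length $n$, for large $n$. This is a contradiction. ∎

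### 6.3. Probabilistic time with arbitrarily sparse advice

Fix reals $a\ge1$, $c\ge0$ and $b>a(a+c)$. Choose rationals $\alpha>a$, $\rho>c/a$ and $\eta>0$ such that
$$\alpha(\alpha+\eta)(1+\rho)<b.\tag{1}$$

Let $U$ be a universal PTM. A *program* $\pi$ encodes a PTM $M$ and a word $y$ in $|y|+O_M(1)$ bits. For $t\ge|w|+|y|$, the computation $U(\pi,w)$ simulates $t$ steps of $M(w,y)$ in time $O_M(t\log t)$ [14].

The *candidates* for a time bound $t$ are the programs of length at most $\rho\log t$. There are at most $2t^\rho$ of them. A function $\Phi$ with finite domain is *$t$-easy* if there is a candidate $\pi$ such that, for every $w$ in the domain, $U(\pi,w)$ outputs $\Phi(w)$ within $t$ steps with probability at least $2/3$.

From here to the end of the proof of Theorem 12, $m$ denotes an input length, and $n$ is a large power of two that measures the size of an auxiliary problem. Time bounds $t$ are powers of two between $n$ and a fixed power of $n$. The notation $\tilde O$ hides powers of $\log n$.

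A probability is *negligible* if it is $n^{-\omega(1)}$. Each algorithm below involves polynomially many events of negligible probability, so their union is negligible too. To *query* a candidate means to run it $\log^2n$ times, for $t$ steps each, and take the most frequent output. A missing or malformed output counts as $0$. A candidate witnessing that $\Phi$ is $t$-easy answers each query in the domain of $\Phi$ with negligible error. Random field elements are sampled from $\log^2n$ fair bits, with negligible bias.

We start from a diagonal language. Let $L_0$ consist of the words $w=\pi10^j$ such that $U(\pi,w)$ outputs $1$ within $|w|^\alpha$ steps with probability less than $1/2$. By enumerating coin sequences, $L_0$ can be decided in space $O(m^\alpha)$. Moreover,
$$\text{every }L\in\mathbf{BPTIME}[m^a]/c\log m\text{ differs from }L_0\text{ on all large lengths.}\tag{2}$$
Indeed, let $\pi$ encode the machine for $L$ together with its advice for length $m$. For large $m$, the word $\pi10^j$ of length $m$ is in $L_0$ exactly when it is not in $L$.

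**Lemma 8.** *For each $n$ there are a power of two $d=2^\lambda=\Theta(n)$, a prime field $\mathbb F$ with $100d<|\mathbb F|\le200d$, and polynomials $f_0,\dots,f_D$ over $\mathbb F$ with the following properties. They have $O(n)$ variables and total degree less than $d$, and $D=O(n^2)$. Moreover, uniformly in $n$:*

*(i) $f_0(x)$ can be computed in time $\tilde O(n)$;*

*(ii) $f_{j+1}(x)$ can be computed in time $\tilde O(n)$ with two queries to $f_j$;*

*(iii) membership in $L_0$ of a word of length at most $n^{1/\alpha}$ can be decided in time $\tilde O(n)$ with one query to $f_D$.*

*Proof.* Take a one-tape machine for $L_0$ that works in space $O(m^\alpha)$, has a unique accepting configuration, and stays in its final configuration. Its configurations on the inputs in (iii) can be coded by $\ell=\Theta(n)$ bits, so that one step is a map $\nu:\Sigma^\ell\to\Sigma^\ell$ in which each output bit depends on a bounded window of input bits, by one of finitely many rules.

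Use three blocks $u,v,r$ of $\ell$ variables each. Let $f_0$ be the product, over $k\le\ell$, of the multilinear polynomials expressing $v_k=\nu(u)_k$. It has bounded degree in each variable and can be evaluated in one scan.

Now perform $\ell$ rounds of the operations below. Each single operation produces the next polynomial of the sequence.

1. Replace $f$ by $f(u,r,0)\,f(r,v,0)$.
2. For each $r_k$ in turn, replace $f$ by $f|_{r_k=0}+f|_{r_k=1}$.
3. For each variable $X$ of $u,v$ in turn, replace $f$ by $(1-X)f|_{X=0}+Xf|_{X=1}$.

After $i$ rounds, $f$ does not depend on $r$, and on Boolean points it is the indicator of $v=\nu^{2^i}(u)$. This holds over every field, because the sum over $r$ has at most one nonzero term. The machine halts within $2^\ell$ steps. Evaluating the last polynomial at the initial and accepting configurations therefore gives (iii).

Each operation uses two values of the preceding polynomial, and $D=\ell(3\ell+1)$. The first operation at most doubles the largest individual degree, the others do not increase it, and every round ends with a multilinear polynomial. All total degrees are thus $O(\ell)$. Choose $d$ accordingly, and let $|\mathbb F|$ be the least prime above $100d$. ∎

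Let $P_j$ be the function $(i,x)\mapsto f_i(x)$ restricted to $i\le j$. If $P_D$ is not $t$-easy, then the first $P_j$ that is not $t$-easy is only slightly harder than its predecessor. Giving this index as advice would cost $\Theta(\log n)$ bits. The next lemma finds a suitable index with one bit.

**Lemma 9.** *There are an absolute constant $C_1$ and two PTMs $R_1,R_2$ that take inputs $(n,t,i,x)$ and run in time $\tilde O(t^{1+\rho}n^{C_1})$, with the following property. If $P_D$ is not $t$-easy, then there are $e\in\{1,2\}$ and $j\le D$, both computable from $n$ and $t$, such that:*

*(i) $P_j$ is not $t$-easy;*

*(ii) with negligible error, $R_e$ outputs $f_i(x)$ if $i\le j$, and outputs $0$ if $i>j$.*

*Proof.* The following experiment builds randomized evaluators $E_i$ for the polynomials $f_i$ for as long as it can.

> **Procedure 1.** Input: $n$ and $t$.
>
> 1. Let $E_0$ evaluate $f_0$ directly.
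> 2. For $i=0,\dots,D-1$:
>    - Test each candidate by querying it on $(i,x)$ for $n^2$ independent random points $x$. It passes if every answer agrees with a fresh run of $E_i(x)$.
>    - If no candidate passes, stop and return $Z=i$.
>    - Otherwise, let $\pi_i$ be the first that passes. Define $E_{i+1}$ by Lemma 8(ii). It obtains each of its two values of $f_i$ by self-correction of $\pi_i$, taking the majority over $\log^2n$ lines.
> 3. Return $Z=D$.

The evaluator $E_{i+1}$ calls only $\pi_i$, and no earlier evaluator. The procedure therefore takes time $\tilde O(t^{1+\rho}n^{O(1)})$, with an absolute constant in the exponent of $n$.

Call $E_i$ *reliable* if it computes $f_i$ at every point with negligible error. Suppose that $E_i$ is reliable. A candidate whose answer at a random point is wrong with probability more than $1/(10d)$ passes with probability at most $(1-1/(10d))^{n^2}$, up to a negligible term. So, except with negligible probability, no such candidate passes, and self-correction makes $E_{i+1}$ reliable. If $P_i$ is $t$-easy, a candidate witnessing this passes, again except with negligible probability.

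Let $j_0$ be the least index for which $P_{j_0}$ is not $t$-easy. By induction, except with negligible probability,
$$E_0,\dots,E_Z\text{ are reliable}\quad\text{and}\quad Z\ge j_0.\tag{3}$$

The variable $Z$ need not be concentrated, so we use its mean $\mu$. By (3), $j_0-o(1)\le\mu\le D$. The numbers $\mu+1/3$ and $\mu+2/3$ cannot both be at distance less than $1/6$ from the integers. Let $e\in\{1,2\}$ be the least value for which $\mu+e/3$ is at distance at least $1/6$ from them, and put
$$j=\lfloor\mu+e/3\rfloor.$$
For large $n$, we have $j_0\le j\le D$, which gives (i). The rational number $\mu$ can be found by enumerating all coin sequences. Hence $e$ and $j$ are computable.

The machine $R_e$ runs Procedure 1 independently $nD^2$ times and computes the average $\hat\mu$ of the results. By Hoeffding's inequality, $|\hat\mu-\mu|<1/6$ except with probability $2^{-\Omega(n)}$. In that case $\lfloor\hat\mu+e/3\rfloor=j$, so the machine knows $j$.

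Furthermore, $\hat\mu\ge j-2/3>j-1$. Since the results are integers, one of the runs has $Z\ge j$. By (3) and the union bound, the evaluators of all runs are reliable, except with negligible probability. If $i\le j$, the machine computes $f_i(x)$ with the evaluator from that run. Otherwise it outputs $0$. ∎

The factor $n^{C_1}$ is harmless when $t$ is a large power of $n$. For smaller $t$, we need a method whose overhead is only polylogarithmic. To this end, we encode the restrictions of the polynomials to lines.

Write $f_j(x+\tau y)=\sum_{k<d}c_k\tau^k$, and let $k_0,\dots,k_{\lambda-1}$ be the binary digits of $k$. For $z\in\mathbb F^\lambda$, define
$$Q(j,x,y,z)=\sum_{k<d}c_k\prod_{i<\lambda}z_i^{k_i},\qquad \gamma(\tau)=(\tau,\tau^2,\tau^4,\dots,\tau^{2^{\lambda-1}}).$$
The arguments of $Q$ have $O(n\log n)$ bits. The function $Q$ is multilinear in $z$, and
$$Q(j,x,y,\gamma(\tau))=f_j(x+\tau y)=Q(j,x+\tau y,0,0).\tag{4}$$
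Substituting $\gamma(\tau)$ for $z$ maps distinct multilinear polynomials to distinct univariate polynomials of degree less than $d$.

**Lemma 10.** *There is a probabilistic algorithm with the following behavior. It has oracle access to two $\mathbb F$-valued functions $\Phi,\Psi$ on the domain of $Q$, at least one of which equals $Q$. Given an argument $w$, it outputs $Q(w)$ with negligible error. It runs in time $\tilde O(n)$ and makes $\tilde O(1)$ queries.*

*Proof.* It suffices either to find that the two oracles agree at $w$, or to identify one that differs from $Q$. The proof has four steps.

*Step 1: making the oracles multilinear in $z$.* Put $\delta=1/(10(\lambda+1))$. Define $\tilde\Phi$ by replacing each slice $\Phi(j,x,y,\cdot)$ with the multilinear polynomial within distance $\delta$ of it, or with $0$ if there is none. At most one polynomial of total degree at most $\lambda$ is that close, by the Schwartz–Zippel lemma. Define $\tilde\Psi$ in the same way. Note that $\tilde Q=Q$.

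To evaluate $\tilde\Phi$ at a point, first apply the low-degree test for degree $\lambda$ to the relevant slice, $\lambda^2\log^2n$ times. If all tests pass, then, up to negligible error, the slice is within $\delta$ of a polynomial $G$ of total degree at most $\lambda$. Self-correction with a majority vote evaluates $G$ at any point.

Next, for each unit vector $\mathbf e_i$, check at $\log^2n$ random points that
$$G(z+2\mathbf e_i)-2G(z+\mathbf e_i)+G(z)=0.$$
If $G$ has degree at least $2$ in $z_i$, the left side is a nonzero polynomial, since the characteristic exceeds $\lambda$. This is detected except with negligible probability.

Thus, with $\tilde O(1)$ queries and negligible error, we either obtain the value of $\tilde\Phi$ or see a failed test. A failed test proves $\Phi\ne Q$, and we then output $\Psi(w)$. The same holds with the oracles exchanged. We may therefore assume from now on that all slices of $\Phi$ and $\Psi$ are multilinear. Write $\Phi_j(u)=\Phi(j,u,0,0)$, and similarly for $\Psi$.

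*Step 2: finding a disagreement at a point.* Let $w=(j,x,y,z)$. If $\Phi(w)=\Psi(w)$, output this value. Otherwise, $\Phi(j,x,y,\gamma(\tau))$ and $\Psi(j,x,y,\gamma(\tau))$ are distinct polynomials in $\tau$ of degree less than $d$. Among $\log^2n$ random values of $\tau$, we find one at which they differ, up to negligible error.

Put $u=x+\tau y$. If $\Phi(j,x,y,\gamma(\tau))\ne\Phi_j(u)$, then $\Phi\ne Q$ by (4), and we are done. The same check applies to $\Psi$. If both checks pass, then $\Phi_j(u)\ne\Psi_j(u)$.

*Step 3: binary search.* Call a level $i$ *sound* if $\Phi_i$ and $\Psi_i$ agree on at least nine tenths of the points. We maintain two levels $i<i'$. Either $i=-1$ or $i$ is sound, and a point of disagreement is known at level $i'$. Initially, $i=-1$ and $i'=j$.

At the middle level, compare the oracles on $\log^2n$ random points. If they disagree somewhere, this level becomes $i'$. Otherwise it becomes $i$, and it is sound up to negligible error. After $O(\log n)$ rounds, we have $i'=i+1$ and a point $u$ with $\Phi_{i'}(u)\ne\Psi_{i'}(u)$.

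Computing $f_{i'}(u)$ will expose an oracle that differs from $Q$. If $i'=0$, we use Lemma 8(i). Otherwise, by Lemma 8(ii), it remains to evaluate $f_i$ at two given points.

*Step 4: evaluating a sound level.* Given a point $x$, choose $y$ and $\tau\ne0$ uniformly at random. If
$$\Phi(i,x,y,\gamma(\tau))=\Phi_i(x+\tau y),$$
return $\Phi(i,x,y,0)$. Otherwise return $\Psi(i,x,y,0)$.

If $\Phi=Q$, the result is $f_i(x)$. Suppose that $\Psi=Q$. A wrong result requires that the check pass, and that the polynomial
$$\Phi(i,x,y,\gamma(\tau))-f_i(x+\tau y)$$
in $\tau$ be nonzero. In that case, either $\Phi_i(x+\tau y)\ne f_i(x+\tau y)$, or the chosen $\tau$ is a root of this polynomial. The first event has probability at most $0.1$, since $x+\tau y$ is uniform and level $i$ is sound. The second has probability at most $d/(|\mathbb F|-1)\le0.01$. A majority over $\log^2n$ trials gives $f_i(x)$ with negligible error.

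Altogether we use $\tilde O(1)$ queries and $\tilde O(1)$ operations on vectors of $O(n)$ field elements. Each of these takes time $\tilde O(n)$ on a multitape machine. ∎

**Lemma 11.** *There is a PTM that takes inputs $(n,t,w)$, runs in time $\tilde O(t^{1+\rho})$, and outputs $Q(w)$ with negligible error whenever $Q$ is $t$-easy.*

*Proof.* Query each candidate at $w$, and call the answer its *claim*. While two surviving candidates have different claims, run Lemma 10 on $w$ with them as oracles, and eliminate one whose claim differs from the result. At the end, output the common claim of the survivors.

To organize the matches, keep the survivors examined so far on a stack; they all have the same claim. Match each new candidate against the top of the stack until it is eliminated or can be pushed. There are at most $2t^\rho$ matches, each costing $\tilde O(t)$.

Within a match, store the answer to each query and reuse it if the query is repeated. Each candidate then behaves as a function drawn at random before the match. A candidate witnessing that $Q$ is $t$-easy answers all its queries as $Q$ does, except with negligible probability. Its claim is therefore $Q(w)$, and by Lemma 10 every match in which it takes part returns $Q(w)$. So it is never eliminated. ∎

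We can now prove that a bounded-error machine can beat all faster machines on a subset of any prescribed sparse set of scales.

**Theorem 12.** *Let $a\ge1$, $c\ge0$ and $b>a(a+c)$, and let $S\subseteq\mathbb N$ be infinite and decidable. There are an infinite decidable set $A\subseteq S$, an integer $\kappa\ge5$ and a PTM $M$ running in time $O(m^b)$ such that:*

*(i) on every input of length $2^{\kappa s}$ with $s\in A$, $M$ accepts with probability at least $2/3$ or at most $1/3$;*

*(ii) the language $H$ of the words of these lengths that $M$ accepts with probability at least $2/3$ is not in $\mathbf{BPTIME}[m^a]/c\log m$.*

*Proof.* By (1), we can choose an integer $K\ge2\alpha$ with
$$\alpha(1+\rho)+C_1\alpha/K<b.\tag{5}$$

If $P_D$ is $n^K$-easy and $n$ is large, then $Q$ is $n^{K+C_2}$-easy, for an absolute constant $C_2\ge1$. Indeed, a value of $Q$ is found by interpolation from $d$ values of $P_D$. The new program contains the old one, a fixed routine and the number $\log n$. Its length is at most $\rho K\log n+O(\log\log n)$, which is within the allowed bound.

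Put $k_i=\alpha+i\eta$ for $1\le i\le I$, where $I$ is such that $k_I\ge K+C_2$. Choose an integer $\kappa_0$ for which
$$\kappa_0k_i,\qquad\kappa_0k_i/\alpha,\qquad\kappa_0K/\alpha,\qquad\kappa_0/\alpha$$
are all integers at least $5$. For each large $s$, put $n=2^{\kappa_0s}$. We will define a length $m$ and a set $H_s\subseteq\Sigma^m$.

For $\Phi=Q$ or $\Phi=P_j$, let $[\Phi]_m$ be the set of words $\langle w,k\rangle10\cdots0$ of length $m$ such that $w$ is in the domain of $\Phi$ and the $k$-th bit of $\Phi(w)$ is $1$. We use this only when $m$ is a fixed power of $n$ with exponent greater than $1$, so all arguments fit.

Suppose that some $L\in\mathbf{BPTIME}[m^a]/c\log m$ satisfies $L\cap\Sigma^m=[\Phi]_m$. Then a program of length $c\log m+O(\log\log m)$ computes $\Phi$ bit by bit, with majority votes, in time $\tilde O(m^a)$. Since $\alpha>a$ and $\rho\alpha>c$, for each such $L$ and all large $s$ we have
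$$L\cap\Sigma^m=[\Phi]_m\ \Longrightarrow\ \Phi\text{ is }m^\alpha\text{-easy}.\tag{6}$$

There are three cases.

*Case 1: $P_D$ is not $n^K$-easy.* Apply Lemma 9 with $t=n^K$ to obtain $e$ and $j$. Put $m=n^{K/\alpha}$ and $H_s=[P_j]_m$. The function $P_j$ is not $m^\alpha$-easy. Using $R_e$, a machine decides $H_s$ in time
$$\tilde O\big(m^{\alpha(1+\rho)+C_1\alpha/K}\big)=O(m^b),$$
by (5).

If Case 1 does not hold, there is a least $i\le I$ such that $Q$ is $n^{k_i}$-easy.

*Case 2: $i\ge2$.* Put $m=n^{k_{i-1}/\alpha}\ge n^{1+\eta/\alpha}$ and $H_s=[Q]_m$. By minimality of $i$, the function $Q$ is not $m^\alpha$-easy. Apply Lemma 11 with $t=n^{k_i}\le m^{\alpha+\eta}$. By (1), this decides $H_s$ in time
$$\tilde O\big(m^{(\alpha+\eta)(1+\rho)}\big)=O(m^b).$$

*Case 3: $i=1$.* Put $m=n^{1/\alpha}$ and $H_s=L_0\cap\Sigma^m$. By Lemma 8(iii), membership is given by one value of $Q$. Apply Lemma 11 with $t=n^{\alpha+\eta}$. By (1), this decides $H_s$ in time
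$$\tilde O\big(m^{\alpha(\alpha+\eta)(1+\rho)}\big)=O(m^b).$$

By (6) in the first two cases and by (2) in the third, every $L\in\mathbf{BPTIME}[m^a]/c\log m$ differs from $H_s$ on length $m$, for all large $s$.

Only $I+2$ machines occur above: one for each value of $e$, and one for each value of $i$. Each uses lengths $m=2^{\kappa s}$ for a fixed integer $\kappa\ge5$, and recovers $n$ and $t$ from $m$. It rejects other lengths and malformed inputs, and a clock enforces its time bound on all inputs.

Whether a function is $t$-easy can be decided by exhaustive search. So the machine assigned to $s$ is computable from $s$. Some machine $M$ is assigned to infinitely many $s\in S$. Let $A$ be the set of these $s$, omitting the finitely many that are too small for the error bounds. Then (i) holds, and $H=\bigcup_{s\in A}H_s$ satisfies (ii). ∎

**Corollary 13.** *Let $h$ be computable, non-decreasing and unbounded. For all $a\ge1$, $c\ge0$ and $b>a(a+c)$,*
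$$\mathbf{BPTIME}[n^b]/h^*\ \not\subseteq\ \mathbf{BPTIME}[n^a]/c\log n.$$
*In particular, $\mathbf{BPTIME}[n^{1+\varepsilon}]/h^*\not\subseteq\mathbf{BPTIME}[n]/o(\log n)$ for every $\varepsilon>0$.*

*Proof.* Let $g(n)=\min\{n,h(k)\}$, where $k\le n$ is largest such that a fixed algorithm computes $h(0),\dots,h(k)$ within $n$ steps in total. Put $g(n)=0$ if there is no such $k$. Then $g\le h$, and Lemma 1 applies to $g$.

Apply Theorem 12 to $S_g$, and take the advice sequence $\chi_A(s_1)\chi_A(s_2)\cdots$. On an input of length $n=2^{\kappa s_i}$, read the $i$-th advice bit. Run $M$ if this bit is $1$, and reject otherwise. Reject all other lengths. The bit is available because $i\le g(s_i)\le h(n)$, and longer advice changes nothing. This decides $H$ in time $O(n^b)$. For the last statement, take $a=1$ and $c=\varepsilon/2$. ∎

### 6.4. The joint hierarchy

**Theorem 14.** *Let $\mathbf X\in\{\mathbf{ANN},\mathbf{ENN},\mathbf{SNN}\}$, and let $\mathcal F,\mathcal G$ be reasonable classes with $\mathcal G$ unbounded.*

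*(i) If some unbounded $g\in\mathcal G$ satisfies $f=o(g)$ for all $f\in\mathcal F$, then $\mathbf X[\mathcal G,1]\not\subseteq\mathbf X[\mathcal F,\infty]$. Consequently,*
$$\mathbf X[\mathcal F,a]\subsetneq\mathbf X[\mathcal G,a]\qquad\text{for all }1\le a\le\infty.$$

*(ii) For every finite $a\ge1$, $\mathbf X[\mathcal G,\infty]\not\subseteq\mathbf X[\mathcal F,a]$. Moreover,*
$$\mathbf{SNN}[\mathcal G,b]\not\subseteq\mathbf{SNN}[[0,1],a]\qquad\text{for all }b>5a^2,$$
*and this is witnessed by a network with a computable probability.*

*(iii) For all $1\le a<b\le\infty$,*
$$\mathbf X[\mathcal G,a]\subsetneq\mathbf X[\mathcal G,b].$$

*Proof.* (i) The non-inclusion is Theorem 6. The inclusions hold because every $f\in\mathcal F$ is eventually at most $g$, so that $\bar K^{\mathcal F}_{\rm poly}\subseteq\bar K^{\mathcal G}_{\rm poly}$.

(ii) Choose $g\in\mathcal G$ to which Lemma 1 applies. The zero sequence is in $\bar K^g_{\rm poly}$, so $\mathbf P\subseteq\mathbf X[\mathcal G,\infty]$. Every $f\in\mathcal F$ is $n^{o(1)}$. Theorem 7 therefore settles the analog and evolving cases.

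For the stochastic case, let $b>5a^2=2a(2a+a/2)$. Choose $c>a/2$ and a rational $b'$ with $2a(2a+c)<b'\le b$. Apply Theorem 12 to the triple $(2a,c,b')$ and the set $S_g$, obtaining $A$, $\kappa$, $M$ and $H$. By Proposition 5(i), $H\notin\mathbf{SNN}[[0,1],a]$.

Let $\xi=\chi_A$. This sequence is computable, has $\xi_0=0$, and belongs to $\bar K^g_{\rm poly}$ by Lemma 1. Reduce the error of $M$ to $0.1$ by a constant number of repetitions.

A machine with a coin of bias $\delta_4(\xi)$ now decides $H$ as follows. It rejects unless the input length is $n=2^{\kappa s}$ for some $s$. It then finds $\xi_s$ by Proposition 5(ii), in time $O(2^{5s})=O(n)$. If the digit is $0$, it rejects. Otherwise it generates fair bits and runs $M$. The total error is at most $0.12$, and the time is $O(n^{b'})$. Lemma 3 gives $H\in\mathbf{SNN}[\mathcal G,b]$.

(iii) For a language $L$ and a rational $q\ge1$, put
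$$L^{(q)}=\{x10^j: x\in L,\ j\ge|x|^q\}.$$
For every parameter $\xi$ and every rational $e\ge1$, Lemma 3 gives
$$L\in\mathbf X[\xi,qe]\iff L^{(q)}\in\mathbf X[\xi,e].\tag{7}$$
From left to right, check and remove the padding, and call the network for $L$. From right to left, add the shortest valid padding, and call the network for $L^{(q)}$.

Suppose that $\mathbf X[\mathcal G,a]=\mathbf X[\mathcal G,b]$. Choose rationals $a',b'$ with $a\le a'<b'\le b$. Then $\mathbf X[\mathcal G,a']=\mathbf X[\mathcal G,b']$. By (7), $\mathbf X[\mathcal G,qa']=\mathbf X[\mathcal G,qb']$ for every rational $q\ge1$. Taking $q=(b'/a')^i$ for $i=0,1,2,\dots$ gives $\mathbf X[\mathcal G,\infty]=\mathbf X[\mathcal G,a']$. This contradicts (ii) with $\mathcal F=\mathcal G$. ∎

The case $a=\infty$ of part (i) is the hierarchy theorem of Cabessa and Strozecki.

As an example, let $\mathcal F_i$ consist of the non-decreasing functions in $O((\log n)^i)$, for $i\ge1$, as in [6]. By (i) and (iii), the classes $\mathbf X[\mathcal F_i,a]$ are distinct for distinct pairs $(i,a)$, and they increase in both coordinates. For $1<a<b<\infty$, we obtain
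$$\begin{array}{ccccccc}
\mathbf X[\mathcal F_1,1]&\subsetneq&\mathbf X[\mathcal F_1,a]&\subsetneq&\mathbf X[\mathcal F_1,b]&\subsetneq&\mathbf X[\mathcal F_1,\infty]\\
\mathbf X[\mathcal F_2,1]&\subsetneq&\mathbf X[\mathcal F_2,a]&\subsetneq&\mathbf X[\mathcal F_2,b]&\subsetneq&\mathbf X[\mathcal F_2,\infty]\\
\vdots&&\vdots&&\vdots&&\vdots
\end{array}$$
with strict inclusions down every column. The last column is the previously known hierarchy. The same conclusions hold when $\log n$ is replaced by $\log^*n$.

## 7. Conclusion

For analog, evolving and stochastic networks, running time and Kolmogorov complexity are separate resources. No polynomial running time makes up for a lower level of the Kolmogorov hierarchy. Conversely, no reasonable level makes a fixed exponent as strong as polynomial time at an unbounded level. In the stochastic separation, the probability only records the scales at which one fixed machine is both reliable and hard to imitate. This is why it can be so compressible.

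Two restrictions are tied to open problems of complexity theory. If $\mathcal G$ is the class of constant functions, then $\mathbf{SNN}[\mathcal G,\infty]=\mathbf{BPP}$ by [6, Theorem 15]. Extending Theorem 14(ii) to this level would prove $\mathbf{BPP}\ne\mathbf{BPTIME}[n^a]$, which we do not do. Similarly, an unrestricted weight can store a family of circuits. Extending Theorem 7 to all weights would show that $\mathbf P$ has no circuits of any fixed polynomial size.

The exponents leave room for improvement. For $a=1$ and $o(\log n)$ advice, Corollary 13 holds for every $b>1$. We do not know whether its condition can be weakened to $b>a+c$ in general, or whether $5a^2$ can be replaced by $a$ in Theorem 14(ii).
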